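\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definit}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmq}{Remark}

\title{A direct proof of the sparsity inequalities\\ for generalized $\ell_{1}$ constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the regression model $Y\sim\mathcal{N}(X\beta^{*},\sigma^{2}I_{n})$, Alquier and Hebiri defined a Generalized LASSO and a Generalized Dantzig Selector by projecting $0$ on the set $\{\beta:\|X'(Y-X\beta)\|_{\infty}\leq s\}$. They stated four error bounds for the case where a transform $F\beta^{*}$ is sparse. We give a short proof that uses neither a Lagrangian nor a penalized criterion: each estimator is compared with one point of the constraint set. The two quadratic bounds are obtained in full generality, one of them with $18$ in place of $128$. The two $\ell_{1}$ bounds are false as printed. They need the restricted eigenvalue constant $c$ instead of $\sqrt{c}$, and for singular $F$ the LASSO bound holds only modulo $\ker X$. We prove the corrected bounds and show by examples that both corrections are necessary.
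\end{abstract}

\section{Introduction}

When a regression problem has more covariates than observations, accurate estimation requires some structure, most often sparsity. The LASSO \cite{Tib96} and the Dantzig Selector \cite{CT07} are the standard convex methods for a sparse parameter. Alquier and Hebiri \cite{AH11} extended both to parameters that become sparse after a known linear map $F$ is applied.

Throughout, we observe
$$Y=X\beta^{*}+\xi,\qquad \xi\sim\mathcal{N}(0,\sigma^{2}I_{n}),$$
where $\beta^{*}\in\mathbb{R}^{p}$, $\sigma>0$, and the $n\times p$ matrix $X$ has columns of Euclidean norm $1$ and arbitrary rank. We write $\|\cdot\|_{q}$ for the $\ell_{q}$ norm, $\|\alpha\|_{0}$ for the number of nonzero coordinates of $\alpha$, and $\alpha_{S}$ for its restriction to a set $S$ of indices. The estimators of \cite{AH11} are defined by constrained programs, and their analysis involves two tasks.

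\medskip
\noindent{\bf Task 1} - {\it Describing the projection.} The constrained and penalized forms of the LASSO are dual to each other \cite{OPT00}; see also \cite{Alq08}. Accordingly, the proof in \cite{AH11} computes a Lagrangian dual and obtains a penalized criterion. For the ordinary LASSO, the shortest link we know between the two forms is Lemma 3 of Tibshirani and Taylor \cite{TT12}. It starts from the optimality conditions of a penalized minimizer and checks the variational inequality of the projection.

\medskip
\noindent{\bf Task 2} - {\it Bounding the error.} Following Bickel, Ritov and Tsybakov \cite{BRT09}, one places the error in a cone and applies a restricted eigenvalue assumption. For the LASSO, both \cite{BRT09} and \cite{AH11} do this by comparing two values of the penalized criterion. It is well known that first order conditions give better constants; see \cite{YZ10,KLT11,SZ12,DHL17}.

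\medskip
Our simplification concerns Task 1. We read the computation of \cite{TT12} in the opposite direction, at one well chosen point, and the penalized problem is then no longer needed. For Task 2 we use the known arguments just cited, arranged so that both estimators share one identity and one conclusion.

Section \ref{geometric} states the only lemma. Section \ref{generalized} gives the theorem, compares it with Theorem 1 of \cite{AH11} (we refer to the arXiv text), and describes two counterexamples to the printed statement. All proofs are in Section \ref{proofs}.

\section{A geometrical property of the projection}
\label{geometric}

\begin{definit}
For $\beta\in\mathbb{R}^{p}$ and $s>0$, write
$$r(\beta)=X'(Y-X\beta),\qquad \mathcal{DC}(s)=\{\beta\in\mathbb{R}^{p}:\|r(\beta)\|_{\infty}\leq s\}.$$
\end{definit}

The matrices $X'$ and $X'X$ both have range $(\ker X)^{\perp}$, so $r$ maps $\mathbb{R}^{p}$ onto $(\ker X)^{\perp}$. In particular $\mathcal{DC}(s)$ is the sum of $\ker X$ and a nonempty compact convex set, and all the minima below are attained.

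\begin{lm}
\label{sign}
Let $G$ be symmetric positive semi-definite, and let $\hat{\beta}$ minimize $\beta'G\beta$ over $\mathcal{DC}(s)$. If $u$ is a solution of $X'Xu=G\hat{\beta}$ with least $\ell_{1}$ norm, then
$$u_{j}\,r_{j}(\hat{\beta})=s|u_{j}|\qquad\text{for every } j.$$
\end{lm}

When $X$ has rank $p$, the whole proof consists in comparing $\hat{\beta}$ with the point $\tilde{\beta}$ such that $r(\tilde{\beta})=s\,\mathrm{sign}(u)$. For general $X$, the sign vector is replaced by the classical certificate of $\ell_{1}$ minimality (see for instance \cite[Theorem 3]{ST20}), whose construction we include.

\section{Generalized LASSO and Dantzig Selector}
\label{generalized}

\subsection{Definitions}

The setting is that of \cite{AH11}. Fix a function $F:\mathbb{R}_{+}\to\mathbb{R}_{+}$ that is positive on $(0,\infty)$. Set $G(x)=xF(x)$ and $H(x)=x/F(x)$, with $H(0)=0$. The same letters $F,G,H$ denote the matrices obtained by applying these functions to the eigenvalues of $X'X$. They are symmetric positive semi-definite, and
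\begin{equation}
\label{algebra}
G=X'XF=FX'X,\qquad HF=X'X,\qquad \ker G=\ker H=\ker X.
\end{equation}
The matrix $F$ is invertible unless both $F(0)=0$ and $\ker X\neq\{0\}$.

\begin{definit}
A Generalized Dantzig Selector $\hat{\beta}^{GDS}_{s}$ is any minimizer of $\|F\beta\|_{1}$ over $\mathcal{DC}(s)$. A Generalized LASSO $\hat{\beta}^{GL}_{s}$ is any minimizer of $\beta'G\beta$ over $\mathcal{DC}(s)$ for which $\|F\beta\|_{1}$ is least among all such minimizers. We let $\hat{u}_{s}$ be any vector of least $\ell_{1}$ norm in $F\hat{\beta}^{GL}_{s}+\ker X$.
\end{definit}

\begin{rmq}
\label{tie}
If $F$ is invertible, one may take $\hat{u}_{s}=F\hat{\beta}^{GL}_{s}$. Indeed, every point of $\hat{\beta}^{GL}_{s}+\ker X$ minimizes $\beta'G\beta$ over $\mathcal{DC}(s)$, and $F$ maps $\ker X$ onto itself.
\end{rmq}

\subsection{Sparsity Inequalities}

Let $S$ be the support of $F\beta^{*}$ and $k=|S|=\|F\beta^{*}\|_{0}$.

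\medskip
\noindent{\bf Assumption $A(c)$.} Every $\alpha\in\mathbb{R}^{p}$ with $\|\alpha_{S^{c}}\|_{1}\leq 3\|\alpha_{S}\|_{1}$ satisfies $\|\alpha_{S}\|_{2}^{2}\leq c\,\alpha'H\alpha$.

\begin{thm}
\label{main}
Let $0<\varepsilon<1$ and $s=2\sigma\sqrt{2\log(p/\varepsilon)}$, and suppose that $A(c)$ holds for some $c>0$. The event $E=\{\beta^{*}\in\mathcal{DC}(s/2)\}$ has probability at least $1-\varepsilon$, and on $E$,
\begin{alignat}{2}
(\hat{\beta}^{GDS}_{s}-\beta^{*})'G(\hat{\beta}^{GDS}_{s}-\beta^{*})
&\leq 9s^{2}ck &&=72\,\sigma^{2}ck\log(p/\varepsilon),\label{b1}\\
\|F(\hat{\beta}^{GDS}_{s}-\beta^{*})\|_{1}
&\leq 6sck &&=12\sqrt{2}\,\sigma ck\sqrt{\log(p/\varepsilon)},\label{b2}\\
(\hat{\beta}^{GL}_{s}-\beta^{*})'G(\hat{\beta}^{GL}_{s}-\beta^{*})
&\leq \tfrac{9}{4}s^{2}ck &&=18\,\sigma^{2}ck\log(p/\varepsilon),\label{b3}\\
\|\hat{u}_{s}-F\beta^{*}\|_{1}
&\leq 6sck &&=12\sqrt{2}\,\sigma ck\sqrt{\log(p/\varepsilon)}.\label{b4}
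\end{alignat}
If $F$ is invertible, \eqref{b4} holds with $\|F(\hat{\beta}^{GL}_{s}-\beta^{*})\|_{1}$ on the left.
\end{thm}

Theorem 1 of \cite{AH11} has the same hypotheses. In our notation its right-hand sides are
$$9s^{2}ck,\qquad 9s\sqrt{c}\,k,\qquad 16s^{2}ck,\qquad 16s\sqrt{c}\,k,$$
and its last left-hand side is $\|F(\hat{\beta}^{GL}_{s}-\beta^{*})\|_{1}$ for every $F$. Thus \eqref{b1} is its first bound and \eqref{b3} improves its third. Inequalities \eqref{b2} and \eqref{b4} are corrected forms of the other two, with smaller numerical constants.

We know of no other proof for general $F$ than the one in \cite{AH11}, but a shorter one can be assembled from the LASSO literature. One introduces a penalized problem with design $H^{1/2}$ and an artificial response, shows that it has a minimizer, and derives its subgradient conditions. One then identifies its fit with the projection by \cite[Lemma 3]{TT12}, and checks that the rule for ties selects a penalized minimizer. Lemma \ref{sign} and Remark \ref{tie} replace this whole chain. Their only tool is the extension of a linear form in finite dimension, and even this is not needed when $X$ has rank $p$.

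\subsection{Necessity of the two corrections}

The next result plays no part in the proof of Theorem \ref{main}.

\begin{prop}
\label{counter}
Let $s$ and $E$ be as in Theorem \ref{main}.
\begin{enumerate}
\item Take $F(x)=1$. For every $c\geq 1$ there is a model with $k=2$ that satisfies $A(c)$ and in which, on $E$, both estimators have $\ell_{1}$ error equal to $cs$.
\item Take $F(x)=x$. For every integer $m\geq 6$ there is a model with $k=2$ that satisfies $A(4)$ and in which, on $E$, $\|F(\hat{\beta}^{GL}_{s}-\beta^{*})\|_{1}\geq ms/2$.
\end{enumerate}
\end{prop}

Take $\varepsilon<1/2$, so that $E$ meets every event of probability at least $1-\varepsilon$. The first example then contradicts both printed $\ell_{1}$ bounds once $c>1024$, and shows that the linear dependence on $c$ cannot be improved. The square root appears to be a slip. The computations in \cite{AH11} lead to $6sck$ and $16sck$, and the related bounds in \cite{BRT09,AH09} have the right power.

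The second example shows that, for singular $F$, no function of $c$ and $k$ alone bounds $\|F(\hat{\beta}^{GL}_{s}-\beta^{*})\|_{1}/s$. The proof in \cite{AH11} equates $F\hat{\beta}^{GL}_{s}$ with a Lagrange multiplier, but in this case the two need only agree modulo $\ker X$.

\section{Proofs}
\label{proofs}

\subsection{Proof of Lemma \ref{sign}}

By minimality, $|t|\,\|u\|_{1}\leq\|tu+h\|_{1}$ for $t\in\mathbb{R}$ and $h\in\ker X$. So $tu+h\mapsto t\|u\|_{1}$ is a well defined linear form of norm at most $1$ on a subspace of $(\mathbb{R}^{p},\|\cdot\|_{1})$. It extends to $\mathbb{R}^{p}$ with the same norm (Hahn--Banach), which gives a vector $v$ with
$$v\perp\ker X,\qquad \|v\|_{\infty}\leq 1,\qquad u'v=\|u\|_{1}.$$
Choose $\tilde{\beta}$ with $r(\tilde{\beta})=sv$. The segment from $\hat{\beta}$ to $\tilde{\beta}$ lies in $\mathcal{DC}(s)$, so the derivative of $\beta'G\beta$ along it is nonnegative at $\hat{\beta}$:
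$$0\leq\hat{\beta}'G(\tilde{\beta}-\hat{\beta})
=u'X'X(\tilde{\beta}-\hat{\beta})
=u'\bigl(r(\hat{\beta})-sv\bigr)
=\sum_{j=1}^{p}\bigl(u_{j}r_{j}(\hat{\beta})-s|u_{j}|\bigr).$$
No term of the sum is positive, since $|r_{j}(\hat{\beta})|\leq s$. Hence all of them vanish. \qed

\subsection{Proof of Theorem \ref{main}}

Each coordinate of $r(\beta^{*})=X'\xi$ has law $\mathcal{N}(0,\sigma^{2})$. The standard Gaussian bound $\mathbb{P}(|Z|>t)\leq e^{-t^{2}/2}$ gives $\mathbb{P}(E^{c})\leq pe^{-s^{2}/(8\sigma^{2})}=\varepsilon$. We now work on $E$.

Let $(\hat{\beta},u)$ be either $(\hat{\beta}^{GDS}_{s},F\hat{\beta}^{GDS}_{s})$ or $(\hat{\beta}^{GL}_{s},\hat{u}_{s})$, and put
$$\alpha=u-F\beta^{*},\qquad a=\|\alpha_{S}\|_{1},\qquad b=\|\alpha_{S^{c}}\|_{1},\qquad
q=(\hat{\beta}-\beta^{*})'G(\hat{\beta}-\beta^{*}).$$
We must bound $q$ and $a+b$. As $\alpha\in F(\hat{\beta}-\beta^{*})+\ker X$, \eqref{algebra} gives $H\alpha=X'X(\hat{\beta}-\beta^{*})$ and
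\begin{equation}
\label{identity}
q=\alpha'H\alpha=\sum_{j=1}^{p}\alpha_{j}\bigl(r_{j}(\beta^{*})-r_{j}(\hat{\beta})\bigr).
\end{equation}
The $j$-th term is at most $\frac{3}{2}s|\alpha_{j}|$.

\medskip
\noindent{\bf The Generalized Dantzig Selector.} Since $\beta^{*}\in\mathcal{DC}(s)$, we have $\|u\|_{1}\leq\|F\beta^{*}\|_{1}$. Therefore
$$b=\|u_{S^{c}}\|_{1}\leq\|F\beta^{*}\|_{1}-\|u_{S}\|_{1}\leq a,\qquad q\leq\tfrac{3}{2}s(a+b)\leq 3sa.$$

\noindent{\bf The Generalized LASSO.} The solutions of $X'Xz=G\hat{\beta}$ form the set $F\hat{\beta}+\ker X$, so Lemma \ref{sign} applies to $u$. For $j\notin S$ we have $\alpha_{j}=u_{j}$, and the $j$-th term of \eqref{identity} equals $\alpha_{j}r_{j}(\beta^{*})-s|\alpha_{j}|\leq-\frac{1}{2}s|\alpha_{j}|$. Therefore
\begin{equation}
\label{lasso}
0\leq q\leq\tfrac{1}{2}s(3a-b),\qquad\text{so that}\qquad b\leq 3a,\quad q\leq\tfrac{3}{2}sa.
\end{equation}

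\noindent{\bf Conclusion.} In both cases $b\leq 3a$ and $q\leq\kappa sa$, with $\kappa=3$ and $\kappa=3/2$ respectively. The Cauchy--Schwarz inequality and $A(c)$ give $a^{2}\leq ckq\leq\kappa sck\,a$, whence
$$a\leq\kappa sck,\qquad q\leq\kappa^{2}s^{2}ck.$$
This proves \eqref{b1} and \eqref{b3}. Finally $a+b$ is at most $2a$ in the first case and $4a$ in the second, hence at most $6sck$ in both. The last assertion of the theorem follows from Remark \ref{tie}. \qed

\begin{rmq}
Keeping $b$ in \eqref{lasso} gives $a+b\leq 4\sqrt{ckq}-2q/s\leq 2sck$, which sharpens \eqref{b4}. So the fourth bound of \cite{AH11} holds as printed when $F$ is invertible and $c\leq 64$. By \eqref{b2}, the second holds as printed when $c\leq 9/4$.
\end{rmq}

\subsection{Proof of Proposition \ref{counter}}

\noindent{\bf First example.} We use two correlated covariates, as in the noiseless examples of \cite[Section 6]{vdG17}. Take $n=p=2$ and
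$$X'X=\begin{pmatrix}1&1-1/c\\ 1-1/c&1\end{pmatrix},\qquad
\beta^{*}=\frac{cs}{2}\begin{pmatrix}1\\-1\end{pmatrix}.$$
The least eigenvalue of $H=X'X$ is $1/c$, so $A(c)$ holds. On $E$, the vector $r(0)=r(\beta^{*})+\beta^{*}/c$ has $\ell_{\infty}$ norm at most $s$. Thus $0\in\mathcal{DC}(s)$, both estimators are $0$, and their error is $\|\beta^{*}\|_{1}=cs$.

\medskip
\noindent{\bf Second example.} Take $n=15m^{2}+1$ and $p=n+1$. Let $X=(I_{n}\ \ x)$, where $x=\frac{1}{4}(1,\frac{1}{m},\dots,\frac{1}{m})'$ is a unit vector of $\mathbb{R}^{n}$. Then $\ker X$ is spanned by $\nu=(x',-1)'$, and
$$F=X'X,\qquad H=I_{p}-\tfrac{1}{2}\nu\nu'.$$
Let $\beta^{*}=200s\,e_{1}$, where $(e_{j})$ is the canonical basis. Then $F\beta^{*}=200s\,e_{1}+50s\,e_{p}$ and $S=\{1,p\}$. If $\|\alpha_{S^{c}}\|_{1}\leq 3\|\alpha_{S}\|_{1}$, then, as $m\geq 6$,
$$|\nu'\alpha|\leq\Bigl(\frac{\sqrt{17}}{4}+\frac{3\sqrt{2}}{4m}\Bigr)\|\alpha_{S}\|_{2}\leq\sqrt{3/2}\,\|\alpha_{S}\|_{2}.$$
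Hence $\alpha'H\alpha\geq\frac{1}{4}\|\alpha_{S}\|_{2}^{2}$, which is $A(4)$.

On $E$, \eqref{b4} gives $\|\hat{u}_{s}-F\beta^{*}\|_{1}\leq 48s$, so coordinates $1$ and $p$ of $\hat{u}_{s}$ are positive. By Lemma \ref{sign}, $r_{1}(\hat{\beta}^{GL}_{s})=r_{p}(\hat{\beta}^{GL}_{s})=s$. The vector
$$\delta=F(\hat{\beta}^{GL}_{s}-\beta^{*})=r(\beta^{*})-r(\hat{\beta}^{GL}_{s})$$
therefore satisfies $\delta_{1}\geq-3s/2$ and $\delta_{p}\leq-s/2$. It is also orthogonal to $\nu$, so
$$\sum_{j=2}^{n}\delta_{j}=m(4\delta_{p}-\delta_{1})\leq-\frac{ms}{2}.$$
It follows that $\|\delta\|_{1}\geq ms/2$. \qed

\end{document}
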